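# Empirical and Gaussian Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the error of empirical minimization to first order, for classes that need not be convex, smooth or finite-dimensional. We first show that the expected supremum of an empirical process with an arbitrary drift agrees with its Gaussian counterpart, up to a factor $1+\epsilon$ in the noise level and an additive $\gamma_1$ term. The same method gives the decomposition theorems for empirical and Bernoulli processes with constant $1+\epsilon$ in the Gaussian part. We then prove that, once an explicit non-Gaussian remainder is negligible, the expected error of the empirical minimizer is the derivative of a single Gaussian functional for almost all sample sizes. This yields an identity between training and true errors and, under power-law rates, the exact factor lost by the isomorphic method.

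**Keywords:** empirical processes, empirical minimization, invariance principles, generic chaining.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with law $P$ and empirical measure $P_n$. Let $F\subset L_2(P)$ be a class that contains $0$ and satisfies $Pf\ge0$ for all $f\in F$. A $\rho$-approximate empirical minimizer is a random $\hat f_n\in F$ with
$$P_n\hat f_n\le\inf_{f\in F}P_nf+\rho .$$
We call $P\hat f_n$ its *error*. In a prediction problem, $F$ is the class of excess losses and the error is the excess risk.

Bartlett and Mendelson [3] compared two ways of estimating the error, both based on
$$\xi_n(r)=\mathbb E\sup_{Pf=r}(P-P_n)f,\qquad \xi_n(0,r)=\mathbb E\sup_{Pf<r}(P-P_n)f .$$
The structural, or isomorphic, method bounds the error by the solution of $\xi_n(r)=\theta r$. The direct method locates it near the maximizer of $\xi_n(r)-r$, which can be far smaller.

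Two obstacles separate the direct method from a formula for the error. First, locating the maximizer requires $\xi_n$ up to a factor $1+o(1)$, whereas symmetrization and chaining lose constant factors. Second, the error is only confined to the range of near-maximizers, and that range may be wide. We address both.

Let $G$ be the centered Gaussian process on $L_2(P)$ with covariance $Pfg-Pf\,Pg$. Define
$$\Psi(\lambda)=\mathbb E\sup_{f\in F}\,(G_f-\lambda Pf),\qquad R(t)=-\Psi'(\sqrt t),\qquad r_n=\frac{\Psi(\sqrt n/4)}{\sqrt n}.\tag{1.1}$$
Here $\Psi$ is convex and $\Psi'$ is its right derivative. The number $r_n$ is a Gaussian version of the structural bound, and it sets the scale of the problem. Section 2.2 introduces a parameter $\Lambda_n$ that measures the non-Gaussian part of $F$. For example, $\Lambda_n=O(\log n/n)$ for a bounded VC class. We show that if $\Lambda_N\le r_N$, then exact empirical minimizers satisfy
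$$\frac1N\sum_{n=N}^{2N-1}\big|\mathbb EP\hat f_n-R(n)\big|\le Cr_N\Big(\Big(\frac{\Lambda_N}{r_N}\Big)^{1/4}+\frac1N\Big).\tag{1.2}$$
No convexity, margin condition or uniqueness of the minimizer is assumed. There is a companion bound for each individual $n$, and for Bernstein classes there is a version for the random error $P\hat f_n$ itself.

Thus, when $\Lambda_n\ll r_n$, the learning curve depends to first order only on the means and covariances of the losses. It is also tied to the training error. On average over the sample size,
$$\text{true error}\;\approx\;\text{training error}+2n\,\frac{d}{dn}(\text{training error}).\tag{1.3}$$
If the error behaves like $cn^{-\alpha}$ with $\alpha>1/2$, this reads $P\hat f_n\approx-(2\alpha-1)P_n\hat f_n$. The structural bound then exceeds the error by the factor $\big(2\alpha/((2\alpha-1)\theta)\big)^{2\alpha}$ (Section 4). The condition $\Lambda_n\ll r_n$ is a real restriction. We show that it cannot be weakened to $\Lambda_n=O(r_n)$.

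The main tool is an invariance principle, Theorem 2.1. In its simplest case, with $w=n^{-1/2}\mathbb E\sup_FG_f$ and $\gamma=\gamma_1(F,L_\infty)$, it gives
$$\Big|\mathbb E\sup_F\,(P-P_n)f-w\Big|\le C\Big(\sqrt{\frac{w\gamma}{n}}+\frac\gamma n\Big).$$
With an absolute constant in front of $w$, the upper estimate is Talagrand's chaining form of Bernstein's inequality. He also proved the corresponding lower estimate for Bernoulli processes [18, Chapters 4 and 6]. What is new is the constant one, which persists under an arbitrary drift. The method also sharpens the theorems of Bednorz and Latała [5] and Bednorz and Martynek [6] for all classes (Section 2.3). See [14] for a recent proof of the former.

Gaussian approximations of suprema, with and without drift, were obtained by Chernozhukov, Chetverikov and Kato [9, 10]. They discretize at one scale and have additive errors. Our error is multiplicative in the noise level, so it adapts to the localization caused by the drift. The use of a smooth maximum in Lindeberg's method goes back at least to Chatterjee [7]. Nested smooth maxima are familiar from spin glasses and from multilevel entropic regularization [2]. The new estimate is Lemma 2.3: a nested smooth maximum is quadratic up to a *relative* error that does not depend on the number of levels.

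Earlier first-order results on the error use special structure, such as a fixed finite dimension [13], linear models [17], or convex sets under Gaussian noise [8]. Van de Geer and Wainwright [20] obtain concentration from a curvature assumption on the expected supremum. Montanari and Saeed [15] prove a different kind of universality, in which the features of a linear model are replaced by Gaussian ones. In Gaussian models, the identity between widths and integrated errors that underlies (1.1) appears in [16, 21]. Differentiating a convex function at almost every parameter value is a standard device in statistical mechanics. Two values of the factor $2\alpha-1$ are familiar: $1$ from the slope heuristics [1, 17], and $1/3$ from Groeneboom's identity for Brownian motion with parabolic drift (see [12]).

### 1.1 Chaining functionals

A sequence $(\mathcal B_j)_{j\ge0}$ of successively finer partitions of a pseudometric space $(T,d)$ is *admissible* if $\mathcal B_0=\{T\}$ and $|\mathcal B_j|\le2^{2^j}$. Writing $B_j(t)$ for the cell containing $t$, set
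$$\gamma_p(T,d)=\inf_{(\mathcal B_j)}\sup_{t\in T}\sum_{j\ge0}2^{j/p}\operatorname{diam}B_j(t),\qquad p=1,2 .$$
In terms of covering numbers, $\gamma_1(T,d)\le C\int_0^\infty\log N(u,T,d)\,du$.

The following theorem is due to Bednorz and Martynek [6]; see [18, Theorem 6.8.3]. It is needed only in Section 2.3. We write $\|\cdot\|_F$ for the supremum of the absolute value over $F$.

**Theorem 1.1** *Let $F\subset L_2(P)$ contain $0$, and let $\xi=\mathbb E\|P-P_n\|_F<\infty$. There are functions $(u_f)_{f\in F}$, with $u_0=0$, such that*
$$\gamma_2(\{u_f\},L_2)\le C\sqrt n\,\xi,\qquad\gamma_1(\{u_f\},L_\infty)\le Cn\xi,\qquad\mathbb E\sup_FP_n|f-Pf-u_f|\le C\xi .$$

All index sets are countable. Sections 3 and 4 apply unchanged to a class whose members are limits, pointwise and in $L_2$, of a countable subclass. The letter $C$ denotes a constant that may vary between occurrences and is absolute unless we say otherwise.

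## 2 Comparing the empirical and Gaussian structures

This section compares a sum of independent processes with the Gaussian process of the same covariance. The summands need not be identically distributed.

**Theorem 2.1** *Let $Y_1,\dots,Y_n$ be independent, centered, square integrable processes on $(T,d)$, with $|Y_i(s)-Y_i(t)|\le d(s,t)$ almost surely. Let $S=\sum_iY_i$, and let $\Gamma$ be the centered Gaussian process with the covariance of $S$. For every $a\in\mathbb R^T$ and $0<\epsilon\le1$,*
$$\mathbb E\sup_t\,(S_t+a_t)\le\mathbb E\sup_t\,\big((1+\epsilon)\Gamma_t+a_t\big)+\frac{C\gamma_1(T,d)}\epsilon,$$
$$\mathbb E\sup_t\,\big((1-\epsilon)\Gamma_t+a_t\big)\le\mathbb E\sup_t\,(S_t+a_t)+\frac{C\gamma_1(T,d)}\epsilon .$$

### 2.1 A multiscale smooth maximum

Let $T$ be finite. Consider successively finer partitions $\mathcal A_0=\{T\},\mathcal A_1,\dots,\mathcal A_m$, the last consisting of singletons, and numbers $\tau_k=2^{-k}\tau_0>0$. For a probability measure $\nu$ of full support on $T$, let $\nu_k$ denote conditional expectation given $\mathcal A_k$. For $y\in\mathbb R^T$, define
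$$\Phi_m^\nu(y)=y,\qquad\Phi_k^\nu(y)=\tau_k\log\nu_k\exp\big(\Phi^\nu_{k+1}(y)/\tau_k\big),\qquad\Phi^\nu=\Phi_0^\nu .$$
On each cell of $\mathcal A_k$, the function $\Phi_k^\nu(y)$ is constant and lies between the extreme values of $y$ there. The map $\Phi^\nu$ is $1$-Lipschitz for the supremum norm.

Given such a measure $\mu$ and $z\in\mathbb R^T$, multiply the transition probabilities of $\mu$ from level $k$ to level $k+1$ by $\exp\big((\Phi_{k+1}^\mu(z)-\Phi^\mu_k(z))/\tau_k\big)$. This defines a probability measure $\nu$, and backward induction on $k$ gives
$$\Phi^\mu(z+y)-\Phi^\mu(z)=\Phi^\nu(y)\quad\text{for all }y.\tag{2.1}$$

Call $y$ *$\delta$-flat* if its oscillation on each cell of $\mathcal A_k$ is at most $\delta\tau_k$, for every $k$.

**Lemma 2.2** *Let $(T,d)$ be finite with diameter $D>0$, and let $\delta>0$. One can choose $(\mathcal A_k)$, $\tau_0$ and $\mu$ so that every $1$-Lipschitz function is $\delta$-flat and, for all $y\in\mathbb R^T$,*
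$$\max y-17\gamma_1(T,d)/\delta\le\Phi^\mu(y)\le\max y .$$

**Proof:** Write $\gamma=\gamma_1(T,d)$. Take an admissible sequence with $\sum_j2^j\operatorname{diam}B_j(t)\le2\gamma$ for all $t$, and take $m\ge1$ with $2^{1-m}D\log|T|\le\gamma$. For $k<m$, let $j_k(t)$ be the least $j$ with $\operatorname{diam}B_j(t)\le2^{-k}D$, and let $\mathcal A_k$ consist of the cells $A_k(t)=B_{j_k(t)}(t)$. With $\tau_0=D/\delta$, the flatness claim holds.

We define $\mu$ by its transitions. The last one is uniform. At earlier levels, a child with $j_{k+1}=j$ has probability proportional to $2^{-2^{j+1}}$. The sum of these weights is at most $\sum_j2^{-2^j}<1$. Keeping only one child at each level of the recursion gives
$$\Phi^\mu(y)\ge y_t-\frac1\delta\sum_{k<m}2^{-k}D\log\frac{\mu(A_k(t))}{\mu(A_{k+1}(t))}.$$
The last summand is at most $\gamma$. An earlier summand vanishes if $j_{k+1}(t)=j_k(t)$. Otherwise, with $j=j_{k+1}(t)$, we have $2^{-k}D<2\operatorname{diam}B_{j-1}(t)$, so the summand is at most $8\cdot2^{j-1}\operatorname{diam}B_{j-1}(t)$. Each $j$ occurs in this way at most once. The sum is therefore at most $17\gamma$. ∎

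Define the quadratic form
$$Q_\nu(y)=\sum_{k<m}\frac{\nu\big[(\nu_{k+1}y-\nu_ky)^2\big]}{\tau_k}.$$

**Lemma 2.3** *If $y$ is $\delta$-flat and $\delta\le1/2$, then for every $\nu$,*
$$\tfrac12e^{-4\delta}Q_\nu(y)\le\Phi^\nu(y)-\nu y\le\tfrac12e^{4\delta}Q_\nu(y).$$

**Proof:** Suppose a random variable $\zeta$ has oscillation at most $\delta$. Then $\psi(s)=\log\mathbb Ee^{s\zeta}$ satisfies $\psi''\le\delta^2/4$ and $|\psi'''|\le\delta\psi''$. Hence $\psi(1)-\mathbb E\zeta$ lies in $[0,\delta^2/8]$ and is within a factor $e^{\delta}$ of $\operatorname{var}(\zeta)/2$.

Write $\Phi_k=\Phi_k^\nu(y)$ and $e_k=\Phi_k-\nu_k\Phi_{k+1}$, and let $\|\cdot\|$ be the norm of $L_2(\nu)$. Set
$$E=\Phi^\nu(y)-\nu y=\sum_k\nu e_k,\qquad U=\sum_k\frac{\|\Phi_{k+1}-\nu_k\Phi_{k+1}\|^2}{\tau_k}.$$
Applying the first paragraph to $\Phi_{k+1}/\tau_k$ on each cell of $\mathcal A_k$, we obtain
$$0\le e_k\le\delta^2\tau_k/8,\qquad e^{-\delta}U\le2E\le e^\delta U .$$

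It remains to compare $U$ with $Q_\nu(y)$. We have $\Phi_{k+1}=\nu_{k+1}y+H_k$, where $H_k=\sum_{j>k}\nu_{k+1}e_j$. Since $\|e_j\|^2\le\delta^2\tau_j\,\nu e_j/8$,
$$\frac{\|H_k-\nu_kH_k\|}{\sqrt{\tau_k}}\le\frac\delta{\sqrt8}\sum_{j>k}2^{-(j-k)/2}\sqrt{\nu e_j}.$$
By Young's convolution inequality, the $\ell_2$ norm in $k$ of the right side is at most $\delta\sqrt E/(\sqrt8(\sqrt2-1))\le\delta\sqrt E$. Since $E\le U$, the triangle inequality gives
$$\big|\sqrt U-\sqrt{Q_\nu(y)}\big|\le\delta\sqrt U .$$
Thus $e^{-\delta}(1+\delta)^{-2}Q_\nu(y)\le2E\le e^\delta(1-\delta)^{-2}Q_\nu(y)$, which implies the claim. ∎

A Gaussian vector is generally not flat, so we cannot substitute it for a summand in one step. We reach it by repeatedly splitting each summand in two.

**Proof:** *(of Theorem 2.1)* By monotone convergence we may assume that $T$ is finite, and the case of zero diameter is trivial. Let $\Phi=\Phi^\mu$ be given by Lemma 2.2 with $\delta=\epsilon/100$.

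Let $Y$ be centered and almost surely $\eta$-flat, where $\eta\le1/100$. Let $Y'$ be an independent copy, and put $\lambda=e^{5\eta}\le3\sqrt2/4$. We claim that for every $z$,
$$\mathbb E\Phi\Big(z+\lambda^{-1}\frac{Y+Y'}{\sqrt2}\Big)\le\mathbb E\Phi(z+Y)\le\mathbb E\Phi\Big(z+\lambda\frac{Y+Y'}{\sqrt2}\Big).\tag{2.2}$$
Subtract $\Phi(z)$, use (2.1), and set $q=\mathbb EQ_\nu(Y)/2$. The linear terms have mean zero. The vector $(Y+Y')/\sqrt2$ has the covariance of $Y$, and both outer increments are $(3\eta/2)$-flat. By Lemma 2.3, the middle term lies between $e^{-4\eta}q$ and $e^{4\eta}q$. The left term is at most $\lambda^{-2}e^{6\eta}q=e^{-4\eta}q$, and the right term is at least $\lambda^2e^{-6\eta}q=e^{4\eta}q$. This proves (2.2).

Each of the two new summands is $(3\eta/4)$-flat. Starting from $Y_i$, we may therefore repeat the splitting, one summand at a time and conditionally on the others, using $\eta=(3/4)^j\delta$ in round $j\ge0$. The product of the factors $\lambda$ over all rounds is $e^{20\delta}$. Since $\Phi$ is Lipschitz and second moments stay bounded, the central limit theorem in $\mathbb R^T$ yields
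$$\mathbb E\Phi(z+e^{-20\delta}\Gamma_i)\le\mathbb E\Phi(z+Y_i)\le\mathbb E\Phi(z+e^{20\delta}\Gamma_i),$$
where $\Gamma_i$ is Gaussian with the covariance of $Y_i$. Replacing $Y_1,\dots,Y_n$ in turn gives
$$\mathbb E\Phi(a+e^{-\epsilon/5}\Gamma)\le\mathbb E\Phi(a+S)\le\mathbb E\Phi(a+e^{\epsilon/5}\Gamma).$$
The theorem follows from Lemma 2.2, because $\mathbb E\max(a+u\Gamma)$ is nondecreasing in $u\ge0$. ∎

### 2.2 The non-Gaussian part of a class

Many classes, such as classes of indicators, are too large in $L_\infty$ for Theorem 2.1 to apply directly. We therefore allow a remainder.

**Definition 2.4** *The non-Gaussian part of $F$ at sample size $n$ is*
$$\Lambda_n=\inf\Big\{\frac{\gamma_1(V,L_\infty)}n+\mathbb E\|P-P_n\|_W+\frac{\mathbb E\|G\|_W}{\sqrt n}\;:\;V,W\subset L_2(P),\ F\subset V+W\Big\}.$$

Each of the three terms is nonincreasing in $n$, and hence so is $\Lambda_n$.

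**Corollary 2.5** *Let $G^n_f=\sqrt n(P-P_n)f$, and suppose $\Lambda_n<\infty$. For every $a\in\mathbb R^F$ and $0<\epsilon\le1$,*
$$\mathbb E\sup_F\big((1-\epsilon)G_f+a_f\big)-\frac{C\sqrt n\Lambda_n}\epsilon\le\mathbb E\sup_F\,(G_f^n+a_f)\le\mathbb E\sup_F\big((1+\epsilon)G_f+a_f\big)+\frac{C\sqrt n\Lambda_n}\epsilon .$$

**Proof:** Write $f=v_f+w_f$ with $v_f\in V$ and $w_f\in W$. Apply Theorem 2.1 to $Y_i(f)=(Pv_f-v_f(X_i))/\sqrt n$, with $d(f,g)=2\|v_f-v_g\|_\infty/\sqrt n$. Restoring $w_f$ changes the empirical side by at most $\sqrt n\,\mathbb E\|P-P_n\|_W$, and the Gaussian side by at most $2\mathbb E\|G\|_W$. ∎

The next lemma, proved in the appendix, bounds $\Lambda_n$ under the usual entropy conditions.

**Lemma 2.6** *Let $F$ consist of functions bounded by $1$, and let $n\ge2$. The constants below may depend on $A$, $p$ and $q$.*

1. *If $\log N(u,F,L_\infty)\le Au^{-p}$ with $0<p<2$, then $\Lambda_n$ is at most $C/n$, $C\log n/n$ or $Cn^{-1/p}$, according as $p<1$, $p=1$ or $p>1$.*
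2. *If $F$ is a VC-subgraph class of dimension $1\le v\le n$, then $\Lambda_n\le C(v/n)\log(en/v)$.*
3. *If the $L_1(P)$ bracketing entropy at scale $u$ is at most $Au^{-q}$ with $0<q<1$, then $\Lambda_n\le Cn^{-1/(1+q)}$.*

The first bound is negligible against the regression rate $n^{-2/(2+p)}$ for every $p<2$. Chaining matters here: with $\log|V|$ in place of $\gamma_1(V,L_\infty)$, the same computation would give only $n^{-2/(2+p)}$. The third bound is negligible against the classification rate $n^{-1/(2-\beta+\beta q)}$ of [19] for every noise exponent $\beta<1$.

### 2.3 Arbitrary classes

For a general class, $\Lambda_n$ may be large or infinite. Even so, every class can be perturbed in $L_1$ into one to which Theorem 2.1 applies, with essentially no increase in any expected supremum. This is Theorem 1.1 with constant $1+\epsilon$ in the Gaussian part. It is not used in later sections, and it does not require $Pf\ge0$.

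**Theorem 2.7** *Let $F\subset L_2(P)$ contain $0$, let $\xi=\mathbb E\|P-P_n\|_F<\infty$, and let $0<\epsilon<1$. There is a class $F'=\{f':f\in F\}$ with $Pf'=Pf$ such that*
$$\mathbb E\sup_FP_n|f-f'|\le e^{C/\epsilon^3}\xi,\qquad\gamma_1(F',L_\infty)\le\epsilon n\xi,$$
*and, for every $a\in\mathbb R^F$,*
$$\mathbb E\sup_F\Big(\frac{G_{f'}}{\sqrt n}+a_f\Big)\le\mathbb E\sup_F\big((P-P_n)f+a_f\big)+\epsilon\xi.\tag{2.3}$$
*In particular, $\mathbb E\sup_{F'}G\le(1+\epsilon)\sqrt n\,\xi$.*

The triangle inequality cannot give (2.3), because $f-f'$ may contribute as much as $f'$ does. We need to know that it cannot cancel $f'$.

**Lemma 2.8** *Let $(V_i,W_i)$, $i\le n$, be independent pairs of centered processes on $(T,d)$, where the $V_i$ satisfy the hypotheses of Theorem 2.1. Put $b_t=\sum_i\mathbb E|W_i(t)|$. For every $a\in\mathbb R^T$ and $0<\kappa\le\epsilon\le1$,*
$$\mathbb E\sup_t\Big((1-\epsilon)\sum_iV_i(t)-\kappa b_t+a_t\Big)\le\mathbb E\sup_t\Big(\sum_i(V_i+W_i)(t)+a_t\Big)+\frac{C\gamma_1(T,d)}{\kappa\epsilon}.$$

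**Proof:** Assume as before that $T$ is finite with positive diameter. Put $\eta=\kappa/8$ and $\delta=\eta\epsilon/4$, and take $\Phi=\Phi^\mu$ from Lemma 2.2.

Fix $\nu$ and a $\delta$-flat $y$, and write $y_k=\nu_{k+1}y-\nu_ky$. Define a $\nu$-martingale by
$$h_0=0,\qquad h_{k+1}=h_k+\mathbf 1\{|h_k|\le\eta/2\}\,y_k/\tau_k .$$
Since $|y_k|\le\delta\tau_k$, we have $|h_k|\le\eta$ for all $k$. Let $Q'=\sum_k\tau_k\,\nu[(h_{k+1}-h_k)^2]$, so that $\nu(h_my)=Q'$. Chebyshev's inequality and $\sum_{k>j}\tau_k\le\tau_j$ give
$$Q_\nu(y)-Q'\le\delta^2\sum_k\tau_k\,\nu\{|h_k|>\eta/2\}\le\frac{4\delta^2}{\eta^2}\sum_k\tau_k\sum_{j<k}\frac{\nu(y_j^2)}{\tau_j^2}\le\frac\epsilon4Q_\nu(y).$$

Let $\pi=(1+h_m)\nu$ and $\varphi(u)=(1+u)\log(1+u)$. Apply Jensen's inequality under $\pi$ at each level of the recursion, and then use $\varphi''\le1/(1-\eta)$ on $[-\eta,\eta]$. For every $x\in\mathbb R^T$, this gives
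$$\Phi^\nu(x)\ge\pi x-\sum_k\tau_k\,\nu\big[\varphi(h_{k+1})-\varphi(h_k)\big]\ge\pi x-\frac{Q'}{2(1-\eta)}.$$
Take $x=y+w+\kappa c$, where $w\in\mathbb R^T$ is arbitrary and $c\in\mathbb R^T$ is nonnegative. Since $\pi y=\nu y+Q'$,
$$\Phi^\nu(y+w+\kappa c)\ge\nu(y+w)-\eta\,\nu|w|+(1-\eta)\kappa\,\nu c+\tfrac12(1-\epsilon/4)^2Q_\nu(y).$$

Now put $y=V_i$, $w=W_i$ and $c(t)=\mathbb E|W_i(t)|$, and take expectations. The first three terms on the right have nonnegative total. By Lemma 2.3, the last term has expectation at least $\mathbb E\Phi^\nu((1-\epsilon)V_i)$, because $(1-\epsilon)e^{2\delta}\le1-\epsilon/4$. By (2.1), for every $z$,
$$\mathbb E\Phi\big(z+(1-\epsilon)V_i\big)\le\mathbb E\Phi\big(z+V_i+W_i+\kappa\,\mathbb E|W_i|\big).$$
Starting from the drift $a-\kappa b$, replace the summands one at a time and apply Lemma 2.2. ∎

**Proof:** *(of Theorem 2.7)* It suffices to take $\epsilon\le1/2$ and obtain the conclusions with $C\epsilon$ in place of $\epsilon$.

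Let $u_f$ be as in Theorem 1.1. Choose an admissible sequence on $F$ such that the $L_2$ diameters $d_j(f)$ of $\{u_g:g\in B_j(f)\}$ satisfy $\sum_j2^{j/2}d_j(f)\le C\sqrt n\,\xi$. Pick a point in each cell, taking $0$ whenever possible, and let $\pi_jf$ be the point picked in $B_j(f)$. Set $D_jf=u_{\pi_{j+1}f}-u_{\pi_jf}$. Then $u_f=\sum_jD_jf$ in $L_2$, and $\|D_jf\|_2\le d_j(f)$. For $s\in\{2^{-1},2^{-2},\dots\}$, we truncate as in [18, Chapter 6]:
$$v_f^s=\sum_jD_jf\cdot\mathbf 1\big\{|D_jf|\le s\sqrt n\,2^{-j/2}d_j(f)\big\}.$$

If $g\in B_j(f)$, the terms of index below $j$ coincide for $f$ and $g$, so $\|v_f^s-v_g^s\|_\infty\le7s\sqrt n\,2^{-j/2}d_j(f)$. Therefore
$$\gamma_1(\{v_f^s\},L_\infty)\le Csn\xi,\tag{2.4}$$
and the same admissible sequence works for every $s$. The sum of the dyadic numbers $s<x$ is at most $2x$. Consequently, for every $f$,
$$\sum_ss\,P|f-Pf-v_f^s|\le C\xi+\frac2{\sqrt n}\sum_j2^{j/2}d_j(f)\le C\xi.\tag{2.5}$$

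Let $L=\lceil\epsilon^{-3}\rceil$ and $\mathcal S=\{2^{-l}:L<l\le2L\}$, so that $s\le\epsilon^3$ on $\mathcal S$. Define
$$f'=Pf+\frac1L\sum_{s\in\mathcal S}(v_f^s-Pv_f^s).$$
Then $0'=0$, $\gamma_1(F',L_\infty)\le C\epsilon^3n\xi$, and $P|f-f'|\le C4^L\xi$.

For $s\in\mathcal S$, apply Lemma 2.8 with $\kappa=s/\epsilon^2$ and
$$V_i(f)=\frac{Pv_f^s-v_f^s(X_i)}n,\qquad(V_i+W_i)(f)=\frac{Pf-f(X_i)}n .$$
By (2.4),
$$\mathbb E\sup_F\Big((1-\epsilon)(P-P_n)v_f^s-\frac{2s}{\epsilon^2}P|f-Pf-v_f^s|+a_f\Big)\le\mathbb E\sup_F\big((P-P_n)f+a_f\big)+C\epsilon\xi .$$
Average over $s\in\mathcal S$ and move the average inside the supremum. By (2.5), the averaged penalty is at most $C\xi/(L\epsilon^2)\le C\epsilon\xi$ for every $f$. Applying Theorem 2.1 to $F'$, we get
$$\mathbb E\sup_F\Big((1-\epsilon)^2\frac{G_{f'}}{\sqrt n}+a_f\Big)\le\mathbb E\sup_F\big((P-P_n)f+a_f\big)+C\epsilon\xi .$$
Replace $a$ by $(1-\epsilon)^2a$ and divide by $(1-\epsilon)^2$. The resulting factor in front of $(P-P_n)f$ costs at most $C\epsilon\xi$, which proves (2.3).

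Finally, (2.3) with $a=0$ and Theorem 2.1 for $\pm F'$ give $\mathbb E\|P-P_n\|_{F'}\le C\xi$. The functions $f-f'$ are centered, so symmetrization and contraction yield $\mathbb E\sup P_n|f-f'|\le\sup P|f-f'|+C\xi$. ∎

The same proof applies to a Bernoulli process with $b(T)=\mathbb E\sup_{t\in T}\sum_i\varepsilon_it_i$, where $0\in T\subset\mathbb R^n$. View $t$ as a function on $\{1,\dots,n\}$ with the uniform measure, use the summands $\varepsilon_it_i/n$, and omit the centering. In place of Theorem 1.1, use the decomposition $T\subset U+Cb(T)B_1^n$ with $\gamma_2(U,\ell_2)\le Cb(T)$ from [5]. With $g_i$ independent standard Gaussians, the conclusion is
$$T\subset T'+e^{C/\epsilon^3}b(T)B_1^n,\qquad\mathbb E\sup_{t\in T'}\sum_ig_it_i\le(1+\epsilon)\,b(T).$$

## 3 The error of the empirical minimizer

We return to a class with $0\in F$ and $Pf\ge0$, and assume that $\Lambda_n$ and $\Psi(\lambda)$, $\lambda>0$, are finite. The function $R$ in (1.1) is nonnegative and nonincreasing, and so is the sequence $r_n$. As in [3], $F$ is a $(\beta,B)$-Bernstein class if $Pf^2\le B(Pf)^\beta$ on $F$, where $0<\beta\le1$. Put
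$$\Delta_n=\sqrt{r_n\Lambda_n}+\Lambda_n+\rho,\qquad\Delta_n'=\Delta_n+\sqrt{Br_n^\beta/n}.$$

**Theorem 3.1** *Let $\hat f_n$ be a $\rho$-approximate empirical minimizer, let $0<\epsilon\le1/2$, and set $I_n=\big[R((1+\epsilon)^2n),\,R((1-\epsilon)^2n)\big]$. Then:*

1. *$\big|\mathbb EP_n\hat f_n+\Psi(\sqrt n)/\sqrt n\big|\le C\Delta_n$.*
2. *$\operatorname{dist}(\mathbb EP\hat f_n,I_n)\le C\Delta_n/\epsilon$.*
3. *If $F$ is a $(\beta,B)$-Bernstein class, then $\mathbb E\operatorname{dist}(P\hat f_n,I_n)\le C\Delta_n'/\epsilon$.*

The interval $I_n$ plays the role of the range of near-maximizers in [3]. The difference is that one monotone function defines it for all $n$, so it can be wide only for few sample sizes.

**Corollary 3.2** *For $N\le n\le2N$, let $\hat f_n$ be $\rho$-approximate empirical minimizers. Put $\omega(x)=\sqrt{r_Nx}+x+r_N/N$. Then*
$$\frac1N\sum_{n=N}^{2N-1}\big|\mathbb EP\hat f_n-R(n)\big|\le C\omega(\Delta_N),\tag{3.1}$$
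$$\Big|\sqrt{2N}\,\mathbb EP_{2N}\hat f_{2N}-\sqrt N\,\mathbb EP_N\hat f_N-\sum_{n=N}^{2N-1}(\sqrt{n+1}-\sqrt n)\,\mathbb EP\hat f_n\Big|\le C\sqrt N\,\omega(\Delta_N).\tag{3.2}$$
*If $F$ is a $(\beta,B)$-Bernstein class, then also*
$$\frac1N\sum_{n=N}^{2N-1}\mathbb E\big|P\hat f_n-R(n)\big|\le C\omega(\Delta_N').\tag{3.3}$$

Inequality (3.1) implies (1.2), and (3.2) is the precise form of (1.3). The left side of (3.2) does not change when a fixed function is added to every member of $F$. It therefore holds for the losses themselves as well as for the excess losses.

The proofs rest on the random convex function
$$Z_n(\lambda)=\sup_{f\in F}\,(G_f^n-\lambda Pf).$$
Empirical minimization solves this problem at $\lambda=\sqrt n$, and the error is minus a slope of $Z_n$ there. We first show that $Z_n$ is close to $\Psi$.

**Lemma 3.3** *For $\lambda>0$, let $e(\lambda)=\big(\sqrt n\Lambda_n\Psi(\lambda/2)\big)^{1/2}+\sqrt n\Lambda_n$. Then $|\mathbb EZ_n(\lambda)-\Psi(\lambda)|\le Ce(\lambda)$. For a $(\beta,B)$-Bernstein class,*
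$$\mathbb E|Z_n(\lambda)-\Psi(\lambda)|\le Ce(\lambda)+\sqrt B\,\big(2\Psi(\lambda/2)/\lambda\big)^{\beta/2}.$$

**Proof:** The function $H(u)=\sup_F(uG_f-\lambda Pf)$ is convex and nonnegative. Hence, for $0<\eta\le1$,
$$H(1+\eta)\le H(1)+\eta H(2),\qquad H(1-\eta)\ge H(1)-\eta H(2).$$
We have $\mathbb EH(1)=\Psi(\lambda)$ and $\mathbb EH(2)=2\Psi(\lambda/2)$. Corollary 2.5 now gives
$$|\mathbb EZ_n(\lambda)-\Psi(\lambda)|\le2\eta\Psi(\lambda/2)+C\sqrt n\Lambda_n/\eta .$$
Optimizing in $\eta$ proves the first claim.

For the second, observe that $(Z_n(\lambda)-\Psi(\lambda))_+=\sup_F(G_f^n+a_f)$, where $a_0=0$ and $a_f=-\lambda Pf-\Psi(\lambda)$ for $f\ne0$. The same argument with this drift gives
$$\mathbb E(Z_n(\lambda)-\Psi(\lambda))_+\le\mathbb E(H(1)-\Psi(\lambda))_++Ce(\lambda).$$
Since $|x|=2x_+-x$, it follows that $\mathbb E|Z_n(\lambda)-\Psi(\lambda)|\le\sqrt{\operatorname{var}H(1)}+Ce(\lambda)$.

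To bound the variance, restrict the supremum to a finite subclass containing $0$, and let $g$ attain it. Since $G_g\ge\lambda Pg$, we have $\lambda Pg/2\le\sup_F(G_f-\lambda Pf/2)$, so $\mathbb EPg\le2\Psi(\lambda/2)/\lambda$. By the Gaussian Poincaré inequality, the variance of the restricted supremum is at most $\mathbb EPg^2\le B(\mathbb EPg)^\beta$. Let the subclass increase to $F$ and use Fatou's lemma. ∎

**Proof:** *(of Theorem 3.1)* For $\lambda\ge\sqrt n/2$, we have $e(\lambda)\le\sqrt n\Delta_n$ and $2\Psi(\lambda/2)/\lambda\le4r_n$. Since $Z_n(\sqrt n)=-\sqrt n\inf_FP_nf$, part 1 follows from Lemma 3.3.

Evaluating the supremum at $\hat f_n$ shows that
$$Z_n(\lambda)\ge Z_n(\sqrt n)-\sqrt n\rho+(\sqrt n-\lambda)P\hat f_n .$$
Taking $\lambda=(1\pm\epsilon)\sqrt n$ yields
$$\frac{Z_n(\sqrt n)-Z_n((1+\epsilon)\sqrt n)}{\epsilon\sqrt n}-\frac\rho\epsilon\le P\hat f_n\le\frac{Z_n((1-\epsilon)\sqrt n)-Z_n(\sqrt n)}{\epsilon\sqrt n}+\frac\rho\epsilon.\tag{3.4}$$
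With $\Psi$ in place of $Z_n$, both difference quotients belong to $I_n$, by convexity. Parts 2 and 3 now follow from the two assertions of Lemma 3.3. ∎

**Proof:** *(of Corollary 3.2)* The length $|I_n|$ is the mass that the measure $-dR$ gives to the interval $((1-\epsilon)^2n,(1+\epsilon)^2n]$. As $n$ ranges over $[N,2N)$, each point lies in at most $1+C\epsilon N$ of these intervals. Convexity gives $R(N/4)\le4r_N$. Hence
$$\frac1N\sum_{n=N}^{2N-1}|I_n|\le C\Big(\epsilon+\frac1N\Big)r_N .$$
We have $R(n)\in I_n$, and $\Delta_n$ and $\Delta_n'$ are nonincreasing. Theorem 3.1 therefore gives (3.1) and (3.3) after optimizing over $\epsilon\le1/2$.

For (3.2), note that $\Psi(\sqrt N)-\Psi(\sqrt{2N})=\int_N^{2N}R(t)\,d\sqrt t$. Since $R$ is monotone, this differs from $\sum_{n=N}^{2N-1}(\sqrt{n+1}-\sqrt n)R(n)$ by at most $R(N)/\sqrt N$. Now use (3.1) and part 1 of Theorem 3.1. ∎

The bounds are stated on the scale $r_n$. If $\Psi$ is bounded above and below by multiples of one negative power of $\lambda$, then $R(n)$ is comparable to $r_n$, and they become relative bounds. The following example is verified in the appendix.

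**Corollary 3.4** *Let $Y=h^*(X)+\zeta$, where $\zeta$ is bounded, centered, nondegenerate and independent of $X$. Let $\mathcal H$ be a uniformly bounded class that contains $h^*$ and satisfies $\log N(u,\mathcal H,L_\infty)\le Au^{-p}$ with $0<p<2$. Suppose that for all small $u$, the $L_2$ ball of radius $Au$ about $h^*$ contains at least $\exp(u^{-p}/A)$ members of $\mathcal H$ that are $u$-separated in $L_2$. Then there is $c>0$ such that least squares estimators $\hat h_n$ satisfy*
$$\frac1N\sum_{n=N}^{2N-1}\mathbb E\Big|\frac{\|\hat h_n-h^*\|_{L_2}^2}{R(n)}-1\Big|=O(N^{-c}).$$

This covers Hölder balls of smoothness greater than half the dimension, under the uniform design and with $h^*$ in the interior. The class $\mathcal H$ need not be convex.

The condition $\Lambda_N\ll r_N$ cannot be relaxed to $\Lambda_N\le Cr_N$. Let $P$ be uniform on $N\ge2$ points, and let $F$ consist of all indicator functions. Then $\Lambda_N\le\gamma_1(F,L_\infty)/N\le C$. With $g$ standard Gaussian, $r_N=\mathbb E\big(g\sqrt{1-1/N}-1/4\big)_+$ is of order one. For $n<2N$, both $0$ and the indicator of the unobserved points are exact empirical minimizers. Their expected errors are $0$ and at least $1/16$, so no function of $n$ approximates both to within $o(r_N)$.

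## 4 Exact rates vs. structural bounds

When the error follows a power law, the averaging over $n$ can be removed, and the true error, the training error and the structural bound have fixed ratios. In this section we assume that $\Psi(\lambda)\to0$ as $\lambda\to\infty$. This holds for every Bernstein class on which $G$ has bounded, uniformly continuous paths.

**Theorem 4.1** *Let $\alpha>1/2$ and $c>0$. Let $\hat f_n$ be $\rho_n$-approximate empirical minimizers, and suppose that $\Lambda_n+\rho_n=o(n^{-\alpha})$. The following are equivalent:*

1. *$\mathbb EP\hat f_n\sim cn^{-\alpha}$.*
2. *$-\mathbb EP_n\hat f_n\sim cn^{-\alpha}/(2\alpha-1)$.*
3. *$R(t)\sim ct^{-\alpha}$.*

*Suppose these hold and $F$ is a $(\beta,B)$-Bernstein class with $\alpha(2-\beta)<1$. Then $n^\alpha P\hat f_n\to c$ and $-n^\alpha P_n\hat f_n\to c/(2\alpha-1)$ in $L_1$. Moreover, for every $\theta>0$,*
$$\sup\{r>0:\xi_n(0,r)\ge\theta r\}\sim\Big(\frac{2\alpha}{(2\alpha-1)\theta}\Big)^{2\alpha}cn^{-\alpha}.\tag{4.1}$$

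In this regime the structural method finds the correct rate. The factor it loses grows without bound as $\alpha$ decreases to $1/2$.

**Proof:** Put $b=2\alpha-1$. Constants may now depend on the problem, but not on $n$ or $\lambda$. By integration and convexity, condition 3 is equivalent to
$$\Psi(\lambda)\sim c\lambda^{-b}/b.\tag{4.2}$$
If (4.2) holds, then $r_n=O(n^{-\alpha})$ and $\Delta_n=o(n^{-\alpha})$. Theorem 3.1 gives conditions 1 and 2 on letting $n\to\infty$ and then $\epsilon\to0$.

Assume condition 2, so that $\mathbb EZ_n(\sqrt n)\sim cn^{-b/2}/b$. For fixed $\epsilon<1$, Corollary 2.5 gives
$$(1-\epsilon)\Psi\Big(\frac{\sqrt n}{1-\epsilon}\Big)-o(n^{-b/2})\le\mathbb EZ_n(\sqrt n)\le(1+\epsilon)\Psi\Big(\frac{\sqrt n}{1+\epsilon}\Big)+o(n^{-b/2}).$$
Since $\Psi$ is monotone, (4.2) follows.

Assume condition 1. Apply part 2 of Theorem 3.1 with $\epsilon=1/2$ and $n=\lfloor4\lambda^2/9\rfloor$. For all large $\lambda$,
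$$-\lambda\Psi'(\lambda)\le C\Big(\lambda^{-b}+\sqrt{\lambda^{-b}\Psi(\lambda/9)}\Big).$$
Let $A_s=\sup_{\lambda\ge1}\lambda^s\Psi(\lambda)$, so that $A_0<\infty$. Integrate the last inequality against $d\lambda/\lambda$ and use $\Psi(\infty)=0$. For $0\le s\le b$, this gives $A_{(s+b)/2}\le C(1+\sqrt{A_s})$, with $C$ independent of $s$. Iterating from $s=0$ produces a bounded sequence, so $A_b<\infty$. Thus $\Delta_n=o(n^{-\alpha})$ again, and condition 3 follows from Theorem 3.1 and the monotonicity of $R$.

Under the Bernstein assumption, $\Delta_n'=o(n^{-\alpha})$, so part 3 of Theorem 3.1 gives the first limit in $L_1$. By Lemma 3.3, for every $u>0$,
$$n^{b/2}Z_n(u\sqrt n)\to\psi(u):=cu^{-b}/b\quad\text{in }L_1.\tag{4.3}$$
The case $u=1$ is the second limit.

To prove (4.1), put $u_0=\theta b/(2\alpha)$, so that $\theta-u_0=u_0/b$. For every $r$,
$$\xi_n(0,r)\le\mathbb EZ_n(u_0\sqrt n)/\sqrt n+u_0r .$$
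Hence $\xi_n(0,r)\ge\theta r$ forces $n^\alpha r\le\psi(u_0)/(\theta-u_0)+o(1)=cu_0^{-2\alpha}+o(1)$.

Conversely, fix $u>u_0$, and let $f_n$ maximize $(P-P_n)f-uPf$ to within $o(n^{-\alpha})$. By (4.3) and the difference quotient argument of (3.4), in probability,
$$n^\alpha Pf_n\to x:=cu^{-2\alpha},\qquad n^\alpha(P-P_n)f_n\to\psi(u)+ux=\frac u{u_0}\theta x .$$
Choose $x'$ with $x<x'<ux/u_0$. The supremum defining $\xi_n(0,r)$ is nonnegative, so $\xi_n(0,x'n^{-\alpha})>\theta x'n^{-\alpha}$ for all large $n$. Letting $u\downarrow u_0$ completes the proof. ∎

Bartlett, Mendelson and Philips [4] showed that, in general, the sharp value of the error cannot be estimated from the values of the class on the sample. In the present regime, seven training errors suffice.

**Corollary 4.2** *Let $F$ be an excess loss class that satisfies all the hypotheses of Theorem 4.1, including conditions 1–3 and the Bernstein assumption. Let $n$ be divisible by $4$. For $k=1,2,4$, split the sample into $k$ equal blocks, and let $m_k$ be the average over the blocks of the minimal empirical loss. Put $\hat\alpha=\log_2\frac{m_2-m_4}{m_1-m_2}$. Then*
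$$\frac{(2\hat\alpha-1)(m_1-m_2)}{(2^{\hat\alpha}-1)\,P\hat f_n}\to1\quad\text{in probability.}$$

**Proof:** Let $\ell^*$ be the loss of the best predictor in the class. Theorem 4.1, applied to each block, gives $n^\alpha(m_k-P_n\ell^*)\to-ck^\alpha/(2\alpha-1)$ in probability. The unknown term $P_n\ell^*$ cancels in the differences. Hence $\hat\alpha\to\alpha$ and $n^\alpha(m_1-m_2)\to c(2^\alpha-1)/(2\alpha-1)$. ∎

## A Appendix: Proofs

We use Dudley's entropy bound, Sudakov's inequality and the maximal inequality for VC classes in their standard forms [11].

**Proof:** *(of Lemma 2.6)* In each case $V\subset F$ is finite, $v_f\in V$ approximates $f$, and $W=\{f-v_f:f\in F\}$.

*(1)* Let $V$ be a $u$-net in $L_\infty$, with $u=n^{-1/p}$. Then
$$\gamma_1(V,L_\infty)\le C\Big(u^{1-p}+\int_u^2s^{-p}\,ds\Big),\qquad\|P-P_n\|_W\le2u .$$
Dudley's bound gives $\mathbb E\|G\|_W\le Cu^{1-p/2}=C\sqrt n\,u$.

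*(2)* Let $V$ be a $u$-net in $L_2(P)$, with $u=\sqrt{v/n}$, and put $H=v\log(e/u)$. Then $\gamma_1(V,L_\infty)\le C\log|V|\le CH$. The class $W\subset F-F$ has $L_2(P)$ radius at most $u$, and uniform entropy at most $Cv\log(e/s)$ at scale $s\le1$. Both remainder terms in Definition 2.4 are therefore at most $C(u\sqrt{H/n}+H/n)\le CH/n$.

*(3)* Take brackets of size $u=n^{-1/(1+q)}$ with values in $[-1,1]$, and let $V$ contain one member of $F$ from each. Then $\gamma_1(V,L_\infty)\le Cu^{-q}=Cnu$. Each $|f-v_f|$ is bounded by the width of its bracket, so Bernstein's inequality and a union bound give $\mathbb E\|P-P_n\|_W\le Cu$. The class $W$ has $L_2$ radius at most $\sqrt{2u}$, and $L_2$ entropy at most $Cs^{-2q}$ at scale $s$. Hence $\mathbb E\|G\|_W\le Cu^{(1-q)/2}=C\sqrt n\,u$. ∎

**Proof:** *(of Corollary 3.4)* Constants may depend on the model. The excess loss of $h$ is $f_h=(h-h^*)^2-2\zeta(h-h^*)$. Thus $Pf_h=\|h-h^*\|_2^2$, the class is $(1,B)$-Bernstein, and $\operatorname{var}(f_h-f_g)$ is comparable to $\|h-g\|_2^2$.

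Let $M(u)=\sup\{G_f:Pf\le u^2\}$. Dudley's bound and Gaussian concentration give $\mathbb EM(u)^2\le Cu^{2-p}$. Sudakov's inequality gives $\mathbb EM(u)\ge u^{1-p/2}/C$ for small $u$. Splitting $F$ into shells and using $(x-y)_+\le x^2/y$, we obtain
$$\mathbb EM(u)-\lambda u^2\le\Psi(\lambda)\le\mathbb EM(u)+\sum_{j\ge0}\frac{\mathbb EM(2^{j+1}u)^2}{\lambda4^ju^2}\le C\Big(u^{1-p/2}+\frac{u^{-p}}\lambda\Big).$$
Take $u$ to be a small multiple of $\lambda^{-2/(2+p)}$. Then $\Psi(\lambda)$ is of order $\lambda^{-(2-p)/(2+p)}$ for large $\lambda$. By convexity, both $r_n$ and $R(n)$ are of order $n^{-2/(2+p)}$.

Since $\|f_h-f_g\|_\infty\le C\|h-g\|_\infty$, part 1 of Lemma 2.6 applies after rescaling. It shows that $\Delta_N'/r_N$ is bounded by a negative power of $N$, and (3.3) gives the claim. ∎
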